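# SOURCE SEPARATION WITH SEPARATELY HELD PRIORS: THE COMMUNICATION COST OF DE-MIXING RANDOM GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper bounds the information that two source models must exchange in order to separate a linear mixture. Each source follows a Gaussian mixture model with $K$ equiprobable components, generated by independent Gaussian matrices, and may come with side information that is independent of its class label. Each model is held by its own module. We fix the dimensions and take $m>r$ measurements, where $r$ is the total innovation rank. We then let the noise vanish and $K$ grow, in that order. Let $a$ be $r$ minus the number of sources without side information. For $a\ge1$, we show that reliable separation takes $\Theta(K\log K)$ bits, with any number of rounds. With $o(K\log K)$ bits, the modules do asymptotically no better than an estimator that has never seen the components. At least $(\frac{a}{m-r}-o(1))K\log_2K$ bits are necessary for reliable separation. This constant is exact when one source has rank one or is determined by its label and side information.

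## 1. INTRODUCTION

Source separation recovers individual signals from their superposition by using prior knowledge about each of them. Many methods use this knowledge one source at a time. Morphological component analysis alternates between two dictionaries [1], convex de-mixing assigns a regularizer to each source [2], and score-based methods combine separately trained priors [3]. In their usual implementations the priors interact only through the iterates.

Joint decoding needs very few measurements. Extending results for one source [4], Sabetsarvestani, Renna, Kiraly and Rodrigues [5, 6] studied Gaussian mixture models (GMMs) with side information. For generic innovation subspaces with trivial intersections and total dimension $r$, they found that $m\ge r$ measurements are necessary and $m>r$ are sufficient, whatever the number of components. Their classify and separate decoder searches over pairs of components, one from each prior.

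This paper asks whether that guarantee extends to decoders that keep the two priors apart. We take random GMMs with $K$ components, fixed dimensions and label-independent side information. When both sources have side information, we prove that reliable separation needs at least
$$\Big(\frac{r}{m-r}-o(1)\Big)K\log_2K$$
bits of communication. The order is optimal for all $m>r\ge1$, and the constant is optimal if one source has no innovation. Up to a constant factor, therefore, no interactive scheme improves on transmitting a whole quantized prior. We also treat sources without side information.

The closest lower bounds concern set disjointness under product distributions [7, 8]. The rectangle argument of Babai, Frankl and Simon [7], which is our starting point, gives order $K$ for two random sets of size $K$. That order is optimal for disjointness [9]. Communication bounds are also known for other planted problems [10] and for incidence between one integer point and one line [11]. To our knowledge, none of these gives the factor $\log K$ or its constant.

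In contrast with those works, we count incidences among the components that a transcript leaves unresolved. We split the count into fine and coarse scales, as in the high-low method of Roth and of Guth, Solomon and Wang, which was used for incidence lower bounds in [12]. Fine scales are controlled by the classical smoothing property of the $k$-plane transform. Intermediate scales are controlled by a version of the cut-norm sampling lemma [13]. The outcome is a dense model statement in the sense of Green and Tao [14].

Our notation is as follows. Logarithms are in base 2, and $\log^+=\max(\log,0)$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is a function norm. A flat is an affine subspace. The Gaussian law with mean $\mu$ and covariance $\Sigma$ is $\mathcal N(\mu,\Sigma)$.

## 2. PROBLEM STATEMENT

For $\ell=1,2$, fix integers $q_\ell,r_\ell\ge0$ with $q_\ell+r_\ell\ge1$. The dictionary $\mathcal P_\ell=(P_{\ell,1},\dots,P_{\ell,K})$ consists of independent $n\times(q_\ell+r_\ell)$ matrices with standard Gaussian law $\gamma_\ell$. The sources are
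$$x_\ell=P_{\ell,J_\ell}\,\xi_\ell,\qquad \xi_\ell=(y_\ell,u_\ell)\sim\mathcal N(0,I_{q_\ell+r_\ell}),$$
where $J_\ell$ is a uniform label, $y_\ell\in\mathbb R^{q_\ell}$ is the side information and $u_\ell\in\mathbb R^{r_\ell}$ is the innovation. All dictionaries, labels and latent vectors are independent.

Given the dictionaries, this is a joint GMM of the form used in [5], with one side-information class for each source. That restriction matters: side information that revealed the labels would remove the search altogether.

The observation is
$$w=(v,y_1,y_2),\qquad v=\Phi(x_1+x_2), \tag{1}$$
plus white Gaussian noise of variance $\sigma^2$. The known matrix $\Phi\in\mathbb R^{m\times n}$ has orthonormal rows and is independent of everything else. By rotational invariance we take $\Phi=[I_m\ 0]$. We use the following quantities:

- $r=r_1+r_2$ is the total innovation rank, written $r_{x_1y_1}+r_{x_2y_2}-r_{y_1}-r_{y_2}$ in [5]. We assume $r<m\le n$ throughout.
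- $a_\ell=r_\ell$ if $q_\ell\ge1$, and $a_\ell=r_\ell-1$ if $q_\ell=0$. We put $a=a_1+a_2$.
- $F_{\ell,j}=\{\Phi P_{\ell,j}(y_\ell,u):u\in\mathbb R^{r_\ell}\}$ is the flat of values of $\Phi x_\ell$ allowed by component $j$.

Two modules see the observation and share randomness. Module $\ell$ also holds $\mathcal P_\ell$. They exchange at most $B$ bits, with no limit on rounds or computation, and module $\ell$ then outputs $\hat x_\ell$. The protocol is chosen before the dictionaries are drawn. Define
$$\mathcal E_K(B)=\lim_{\sigma^2\to0}\ \inf_{\text{protocols}}\ \mathbb E\big[|x_1-\hat x_1|^2+|x_2-\hat x_2|^2\big], \tag{2}$$
where the expectation includes the dictionaries. Separation is *reliable* if $\mathcal E_K(B_K)\to0$ as $K\to\infty$, with all dimensions fixed.

The limit in (2) equals the optimal error at $\sigma=0$. In one direction, noiseless modules can add shared noise. In the other, $(w,\mathcal P_\ell)$ has a density and translation is continuous in measure. The messages and clipped outputs of a fixed protocol therefore converge in probability as $\sigma\to0$. We set $\sigma=0$ from now on. By fixing the shared randomness, we also take protocols to be deterministic.

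Our benchmark is the error achievable without either dictionary,
$$\mathcal E_\varnothing=\sum_{\ell}\mathbb E\,\big|x_\ell-\mathbb E[x_\ell\mid w]\big|^2 .$$
It does not depend on $K$. It is positive because $\Phi x_1$ has a density given $w$.

## 3. SOURCE SEPARATION WITH LIMITED COMMUNICATION

We first describe what a transcript reveals, and then derive necessary and sufficient conditions. Sections 3.1–3.3 assume $a\ge1$.

### 3.1. Transcripts

Write $P_\ell=P_{\ell,J_\ell}$ and $\Omega=(P_1,P_2,\xi_1,\xi_2)$, and let $\Pi$ be the transcript. In a reference experiment $Q$, the variable $\Omega$ has its usual law, but the modules hold fresh dictionaries independent of it. Under $Q$, the variables $\Omega$ and $\Pi$ are independent given $w$.

For given $w$, the dictionary pairs that produce a given transcript form a product set $R_1\times R_2$. Under $Q$, the dictionaries therefore remain independent given $(w,\Pi)$. A uniformly chosen entry of $\mathcal P_\ell$ then has conditional density
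$$f_\ell(P)=\frac{1}{K\gamma_\ell^K(R_\ell)}\sum_{j=1}^K\gamma_\ell^K(R_\ell\mid P_{\ell,j}=P)$$
with respect to $\gamma_\ell$. Integrals and norms of functions of a matrix are taken with respect to $\gamma_\ell$.

**Lemma 1.** For every function $G\ge0$,
$$\mathbb E\,G(\Omega,\Pi)\ \ge\ \mathbb E_Q\big[G(\Omega,\Pi)f_1(P_1)f_2(P_2)\big]. \tag{3}$$
Moreover,
$$\sum_\ell\mathbb E_Q\Big[\int f_\ell\log^+f_\ell\ \Big|\ w\Big]\le \frac BK+2. \tag{4}$$

*Proof.* Given $\Omega$, the true dictionaries are independent, and each is a random list with $P_\ell$ inserted at a uniform position. A transcript with reference probability $\prod_\ell\gamma_\ell^K(R_\ell)>0$ thus has true probability $\prod_\ell\gamma_\ell^K(R_\ell)f_\ell(P_\ell)$. This gives (3).

Relative entropy is convex, and it is superadditive with respect to a product measure. Hence $\int f_\ell\log f_\ell\le-K^{-1}\log\gamma_\ell^K(R_\ell)$. Summing and averaging gives $K^{-1}$ times the entropy of $\Pi$ given $w$, which is at most $B/K$. Finally, $t\log^+t\le t\log t+1$. ∎

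### 3.2. Unresolved Components

Fix $w$ outside a null set. In this subsection $\mathbb E_Q$ is conditional on $w$, while $\mathbb E_y$ is conditional on $y_1,y_2$ only, with $v$ treated as a constant. Constants $c$ may depend on $w$, the dimensions and the frequency $\zeta$ below.

Let $p_\ell$ be the density of $\Phi x_\ell$ given $y_\ell$, and let $p=p_1*p_2$. To specify the law of $\Omega$ given $w$, draw $z$ with density $p_1(z)p_2(v-z)/p(v)$. Then draw the two sources independently, conditional on their side information and on $\Phi x_1=z$ and $\Phi x_2=v-z$.

Set $\theta_\ell=1$ if $q_\ell\ge1$. Otherwise set $\theta_\ell=\min(1,|\xi_{\ell,1}|^m)$, where $\xi_{\ell,1}$ is the first latent coordinate. For $\zeta\in\mathbb R^n$ and a pair $h=(h_1,h_2)$ of bounded functions, define
$$T_\zeta(h)=p(v)\,\mathbb E\big[h_1(P_1)h_2(P_2)\,\theta_1\theta_2\,e^{\mathrm i\langle\zeta,x_1\rangle}\mid w\big].$$
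Thus $T_0$ is a weighted count of the pairs of components that explain $w$.

**Lemma 2.** The form $T_\zeta$ is bounded on $L^2\times L^2$. For $\eta\in\{\frac12,\frac14,\dots\}$ there are bounded continuous kernels $k_\eta$, with forms $T^\eta_\zeta(h)=\iint k_\eta h_1h_2$, such that
$$|T_\zeta(h)-T_\zeta^\eta(h)|\le c\,\eta^{a/2}\|h_1\|_2\|h_2\|_2, \tag{5}$$
$$\|k_\eta\|_2^2\le c\,\eta^{-(m-r)}\log^2(1/\eta). \tag{6}$$

*Proof.* Put $\Lambda_\ell(\zeta)=\mathbb E_y[h_\ell(P_\ell)\theta_\ell e^{\mathrm i\langle\zeta,x_\ell\rangle}]$. We claim that
$$\int_{\mathbb R^m}(1+|\omega|)^{a_\ell}\,|\Lambda_\ell(\zeta+\Phi^T\omega)|^2\,d\omega\le c\|h_\ell\|_2^2. \tag{7}$$

Suppose first that $q_\ell\ge1$. Write $x_\ell=|y_\ell|g+Hu_\ell$, where $g\in\mathbb R^n$ and $H\in\mathbb R^{n\times r_\ell}$ are independent and standard Gaussian. We may replace $h_\ell$ by its conditional expectation given $(g,H)$. Split $g=(g',g'')$ with $g'=\Phi g$, and put $\zeta'=\zeta+\Phi^T\omega$. Averaging over $u_\ell$ produces the factor $e^{-|H^T\zeta'|^2/2}$. Cauchy–Schwarz in $(H,g'')$ then gives
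$$|\Lambda_\ell(\zeta')|^2\le(1+2|\zeta'|^2)^{-r_\ell/2}\ \mathbb E_{H,g''}\Big|\mathbb E_{g'}\big[h_\ell\, e^{\mathrm i|y_\ell|\langle\Phi\zeta+\omega,\,g'\rangle}\big]\Big|^2 .$$
By Plancherel's theorem, the last expectation has $\omega$-integral at most $(2\pi)^{m/2}|y_\ell|^{-m}\|h_\ell\|_2^2$. This proves (7).

If $q_\ell=0$, apply the same calculation conditionally on $\xi_{\ell,1}$, with $r_\ell-1$ remaining coordinates. Minkowski's inequality gives (7), because $\theta_\ell|\xi_{\ell,1}|^{-m/2}\le1$.

Let $\psi_1$ be the density of the measure $\mathbb E_y[h_1\theta_1e^{\mathrm i\langle\zeta,x_1\rangle};\,\Phi x_1\in\cdot\,]$, and let $\psi_2$ be that of $\mathbb E_y[h_2\theta_2;\,\Phi x_2\in\cdot\,]$. Both lie in $L^2$ by (7), so
$$T_\zeta(h)=\int\psi_1(z)\psi_2(v-z)\,dz=\int \frac{e^{-\mathrm i\langle\omega,v\rangle}}{(2\pi)^m}\Lambda_1(\zeta+\Phi^T\omega)\Lambda_2(\Phi^T\omega)\,d\omega. \tag{8}$$
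Boundedness follows. Define $T_\zeta^\eta$ by inserting the multiplier $1-(1-e^{-\eta^2|\omega|^2/2})^a$ in the last integral. It differs from 1 by at most $(\eta|\omega|)^{a/2}$, so (7) and Cauchy–Schwarz give (5).

The corresponding kernel is
$$k_\eta(P_1,P_2)=\mathbb E_y\big[\theta_1\theta_2e^{\mathrm i\langle\zeta,x_1\rangle}\varphi_\eta(v-\Phi x_1-\Phi x_2)\mid P_1,P_2\big],$$
where $\varphi_\eta$ is a fixed linear combination of the densities of $\mathcal N(0,j\eta^2I_m)$, $1\le j\le a$. It is bounded and continuous.

Let $A$ be the $m\times r$ standard Gaussian matrix formed by the innovation columns of $\Phi P_1$ and $\Phi P_2$. For every $\zeta$, the modulus $|k_\eta|$ is at most a fixed positive combination $\tilde k_\eta$ of Gaussian densities in $v$ with covariances $AA^T+j\eta^2I_m$. Hence
$$\int\|\tilde k_\eta\|_2^2\,dv\le c\,\eta^{-(m-r)}\,\mathbb E\det(A^TA)^{-1/2},$$
with $c$ depending only on the dimensions. The determinant is a product of independent chi-square variables with $m-r+1,\dots,m$ degrees of freedom. The expectation is therefore finite, since $m>r$. Consequently $\sum_\eta\eta^{m-r}\|\tilde k_\eta\|_2^2/\log^2(1/\eta)$ is finite for almost every $v$, which proves (6). ∎

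For probability measures $\mu,\nu$ and a real kernel $k$, define the cut norm
$$\|k\|_{\mu,\nu}=\sup_{|s|,|t|\le1}\iint k(U,V)s(U)t(V)\,d\mu\,d\nu .$$

**Lemma 3.** Let $k$ be bounded, and let $\hat\gamma_1,\hat\gamma_2$ be the empirical measures of two independent dictionaries. Then
$$\mathbb E\|k\|_{\hat\gamma_1,\hat\gamma_2}\le\|k\|_{\gamma_1,\gamma_2}+4\|k\|_2/\sqrt K .$$

*Proof.* Fix $\nu$ and put $G_t(U)=\int k(U,V)t(V)\,d\nu$. With independent uniform signs $\varepsilon_i$, the symmetrization and contraction inequalities [15] give
$$\mathbb E\sup_t\frac1K\sum_i|G_t(P_{1,i})|\le\sup_t\int|G_t|+2\,\mathbb E\sup_t\frac1K\sum_i\varepsilon_iG_t(P_{1,i}).$$
The last supremum equals $\int|K^{-1}\sum_i\varepsilon_ik(P_{1,i},V)|\,d\nu$. By Cauchy–Schwarz,
$$\mathbb E\|k\|_{\hat\gamma_1,\nu}\le\|k\|_{\gamma_1,\nu}+2\|k\|_{L^2(\gamma_1\otimes\nu)}/\sqrt K .$$
Apply this with $\nu=\hat\gamma_2$ and use Jensen's inequality. Then apply it with the roles exchanged and $\nu=\gamma_1$. ∎

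The next lemma shows that the parts of the dictionaries on which the densities $f_\ell$ are not too large behave like dense sets of components.

**Lemma 4.** Let $0<\kappa<a/(m-r)$. For any sequence of protocols, let $0\le h_\ell\le f_\ell$ be functions determined by $\Pi$, with $\|h_1\|_\infty\|h_2\|_\infty\le K^\kappa$. Given $\epsilon>0$ and finitely many $\zeta$, there are functions $0\le\bar h_\ell\le1$, determined by $\Pi$, such that
$$\mathbb E_Q\Big|\int h_\ell-\int\bar h_\ell\Big|\to0,\qquad\limsup_{K\to\infty}\mathbb E_Q|T_\zeta(h)-T_\zeta(\bar h)|\le\epsilon .$$

*Proof.* Choose $\tau$ with
$$\frac\kappa a<\tau<\frac1{m-r}. \tag{9}$$
Let $\eta$ be dyadic and within a factor 2 of $K^{-\tau}$. Let $\eta_0$ be a small dyadic constant.

*Fine scales.* Since $\int h_\ell\le1$, we have $\|h_\ell\|_2^2\le\|h_\ell\|_\infty$. Thus (5) gives
$$|T_\zeta(h)-T_\zeta^\eta(h)|\le cK^{(\kappa-\tau a)/2}\to0 .$$

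*Intermediate scales.* Put $k=k_\eta-k_{\eta_0}$ and $s_\ell=h_\ell/f_\ell\in[0,1]$, with $0/0=0$. The dictionaries are independent given $\Pi$, so
$$T_\zeta^\eta(h)-T_\zeta^{\eta_0}(h)=\mathbb E_Q\Big[\frac1{K^2}\sum_{i,j}s_1(P_{1,i})s_2(P_{2,j})k(P_{1,i},P_{2,j})\ \Big|\ \Pi\Big].$$
Apply Lemma 3 to the real and imaginary parts of $k$. Their cut norms under $\gamma_1,\gamma_2$ are at most $c\eta_0^{a/2}$ by (5). Their $L^2$ norms are $o(\sqrt K)$ by (6) and (9). The displayed difference therefore has mean modulus at most $c\eta_0^{a/2}+o(1)$.

*Coarse scales.* In each matrix space take a ball of $\gamma_\ell$-measure at least $1-\epsilon'$. Partition the balls into finitely many cells of positive measure, so that $k_{\eta_0}$ varies by at most $\epsilon'$ on each product of cells. Treat the complement of each ball as one further cell. Let $\tilde h_\ell$ be the cellwise average of $h_\ell$, and set $\bar h_\ell=\min(\tilde h_\ell,1)$.

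For a cell $C$, the integral $\int_Cf_\ell$ is the conditional expectation of its empirical frequency. It therefore tends to $\gamma_\ell(C)$ in mean. It follows that $\mathbb E_Q\int(\tilde h_\ell-\bar h_\ell)\to0$, which is the first assertion. Comparing cell by cell also gives
$$\limsup_K\mathbb E_Q|T_\zeta^{\eta_0}(h)-T_\zeta^{\eta_0}(\bar h)|\le\epsilon'(1+4\|k_{\eta_0}\|_\infty).$$

Finally, $|T_\zeta^{\eta_0}(\bar h)-T_\zeta(\bar h)|\le c\eta_0^{a/2}$ by (5). Choose $\eta_0$ small, and then $\epsilon'$ small. ∎

Sufficiently large dense sets leave the source ambiguous. To measure this, put $\Psi(h)=T_0(h)-|T_{e_1}(h)|$, where $e_1$ is the first coordinate vector. This quantity is nonnegative for nonnegative $h$.

**Lemma 5.** Let $0<\delta<1$. For every $w$ in a set of positive probability, there is $\Psi_*(w)>0$ such that $\Psi(h)\ge\Psi_*(w)$ whenever $0\le h_\ell\le1$ and $\int h_1+\int h_2\ge1+\delta$.

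*Proof.* Let $M$ be large in terms of $\delta$ and the dimensions. Take the observations for which $|v|\le1$, with $|y_\ell|\le1$ if $r_\ell\ge1$ and $|y_\ell|\in[M,M+1]$ if $r_\ell=0$.

By Lemma 2, $T_\zeta$ is a norm limit of Hilbert–Schmidt forms. It is thus jointly weakly continuous on bounded sets. The admissible pairs form a weakly compact set, so it suffices to exclude $\Psi(h)=0$.

Suppose that $\Psi(h)=0$, and take $\psi_1,\psi_2$ as in (8) with $\zeta=0$. Then $e^{\mathrm iz_1}$ is constant almost everywhere for the measure $\psi_1(z)\psi_2(v-z)\,dz$, so that measure vanishes. With $E_\ell=\{\psi_\ell>0\}$, the sets $E_1$ and $v-E_2$ are therefore disjoint up to a null set.

We also have $\mathbb E_y[h_\ell\theta_\ell;\,\Phi x_\ell\notin E_\ell]=0$, and $\theta_\ell>0$ almost surely. Let $F_\ell$ be the flat of a matrix drawn from $\gamma_\ell$. With probability at least $\int h_\ell$, almost every point of $F_\ell$ lies in $E_\ell$.

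Let $\nu=\mathcal N(0,M^2I_m)$. We claim that $\nu(E_\ell)\ge\int h_\ell-\delta/4$.

- If $r_\ell=0$, the flat is a point with law $\mathcal N(0,|y_\ell|^2I_m)$. For large $M$, this is within $\delta/4$ of $\nu$ in total variation.
- If $r_\ell\ge1$, draw an independent radius from the radial law of $\nu$. Choose a uniform point on the intersection of $F_\ell$ with the centered sphere of that radius, or on the whole sphere if they do not meet. The latter event has probability at most $\delta/4$ for large $M$. By rotational invariance the chosen point has law $\nu$. On the event that they meet, its law given $F_\ell$ is absolutely continuous on $F_\ell$. The claim follows.

For large $M$ we also have $\nu(v-E_2)\ge\nu(E_2)-\delta/4$. Hence $1\ge\nu(E_1)+\nu(v-E_2)\ge1+\delta/4$, a contradiction. ∎

### 3.3. Necessary Conditions

Suppose that separation is reliable, but that $B_K\le\lambda K\log K$ along a subsequence, where $0<\lambda<a/(m-r)$. Choose $\kappa$ strictly between $\lambda$ and $a/(m-r)$, and put $4\delta=1-\lambda/\kappa$.

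Let module 1 append to the transcript a number $\hat z$: the first coordinate of $\hat x_1$, reduced modulo $2\pi$ and rounded to accuracy $1/K$. This costs $O(\log K)$ bits. Reliability implies
$$\mathbb E[1-\cos(\langle e_1,x_1\rangle-\hat z)]\to0. \tag{10}$$

Fix $w$ in the set given by Lemma 5. For $\alpha\in[0,\kappa]$, set
$$h_1=f_1\mathbf 1\{f_1\le K^\alpha\},\qquad h_2=f_2\mathbf 1\{f_2\le K^{\kappa-\alpha}\}.$$
Averaged over uniform $\alpha$, the mass removed from $f_\ell$ is at most $\int f_\ell\log^+f_\ell/(\kappa\log K)$. By (4), for large $K$ some $\alpha$ therefore satisfies
$$\mathbb E_Q\Big[\int h_1+\int h_2\ \Big|\ w\Big]\ge1+3\delta .$$
The sum is at most 2, so it is at least $1+2\delta$ with probability at least $\delta$.

Apply Lemma 4 with $\zeta\in\{0,e_1\}$. The resulting pair $\bar h$ is admissible in Lemma 5 with probability at least $\delta-o(1)$. Since $\epsilon$ is arbitrary,
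$$\liminf_K\ \mathbb E_Q[\Psi(h)\mid w]\ge\delta\,\Psi_*(w)>0 .$$
On the other hand, $f_\ell\ge h_\ell\theta_\ell$, and $\hat z$ is determined by $(w,\Pi)$. Hence
$$\mathbb E_Q\big[(1-\cos(\langle e_1,x_1\rangle-\hat z))f_1(P_1)f_2(P_2)\mid w,\Pi\big]\ge\Psi(h)/p(v).$$
Now (3) and Fatou's lemma contradict (10). This proves the following theorem, which is trivial for $a=0$.

**Theorem 1.** In the model of Section 2,
$$\mathcal E_K(B_K)\to0\quad\Longrightarrow\quad\liminf_{K\to\infty}\frac{B_K}{K\log K}\ge\frac{a}{m-r}.$$

**Remark 3.1.** The constant comes from (9). The $K$ random components of a dictionary imitate the whole ensemble down to resolution about $K^{-1/(m-r)}$. To alter the incidence count at a finer resolution $\eta$, the modules must spend about $a\log(1/\eta)$ bits per component.

Theorem 1 does not quantify the remaining error. We can identify that error exactly when $B_K=o(K\log K)$.

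For the analysis, add $\xi_{\ell,1}$ to the observation whenever $q_\ell=0$, and let the protocol ignore it. This preserves $a$, replaces $r$ by $a$, and makes $\theta_1=\theta_2=1$. Fix $0<\kappa<a/(m-a)$ and put $h_\ell=f_\ell\mathbf 1\{f_\ell\le K^{\kappa/2}\}$.

By (4), $\int h_\ell\to1$ in mean. The functions $\bar h_\ell$ of Lemma 4 then tend to 1 in $L^2$, in mean. Thus $T_\zeta(h)\to T_\zeta(1,1)$ in mean, for every $\zeta$ and almost every extended observation.

By (3), the measure $h_1(P_1)h_2(P_2)\,dQ$ on $(\Omega,\Pi)$ is dominated by the true law. Its conditional mass is at most 1, and tends to 1 by the case $\zeta=0$. Dominated convergence now gives, for any functions $s=s_K(w,\Pi)\in[-1,1]$,
$$\mathbb E[s\,e^{\mathrm i\langle\zeta,x_1\rangle}]-\mathbb E_Q[s\,e^{\mathrm i\langle\zeta,x_1\rangle}]\to0. \tag{11}$$

Return to the original observation $w$. Let $X$ be a coordinate of $x_1$, and put $\bar X=\mathbb E[X\mid w]$. Since $|X-\sin(tX)/t|\le tX^2$ for $t>0$, (11) also holds with $X$ in place of the exponential. It holds with $\bar X$ as well, because the case $\zeta=0$ makes the two laws of $(w,\Pi)$ close in total variation. As $\mathbb E_Q[s(X-\bar X)]=0$, we obtain $\mathbb E[s(X-\bar X)]\to0$.

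The best estimate available to module 1 is $\hat X=\mathbb E[X\mid w,\Pi,\mathcal P_1]$. Apply the preceding conclusion to the protocol that appends the bit $s=\operatorname{sign}(\hat X-\bar X)$. This gives
$$\mathbb E|\hat X-\bar X|=\mathbb E[s(X-\bar X)]\to0 .$$
Fourth moments are bounded, so $\mathbb E(\hat X-\bar X)^2\to0$. This is exactly the reduction in mean squared error relative to $\bar X$. The same argument applies to every coordinate of both sources, and proves the next theorem.

**Theorem 2.** In the model of Section 2 with $a\ge1$,
$$B_K=o(K\log K)\quad\Longrightarrow\quad\mathcal E_K(B_K)\to\mathcal E_\varnothing>0 .$$

### 3.4. Sufficient Conditions

Number the sources so that $a_2\le a_1$. If $q_1\ge1$, let $Z_j=v-F_{2,j}$. If $q_1=0$, the flats $F_{1,i}$ are linear subspaces, and we let $Z_j$ be the unit sphere of the linear span of $v-F_{2,j}$. In both cases $Z_j$ has dimension $r_2$ almost surely. The flat $F_{1,J_1}$ meets $Z_{J_2}$ at $\Phi x_1$ or at its normalization, respectively.

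The sets $Z_j$ range over the following families:

| | $q_2\ge1$ | $q_2=0$ |
|---|---|---|
| $q_1\ge1$ | $r_2$-flats | $r_2$-flats through $v$ |
| $q_1=0$ | spheres of $(r_2+1)$-subspaces | spheres of $(r_2+1)$-subspaces containing $v$ |

In each case the family has dimension $D=(a_2+1)(m-r+a_1)$.

Fix $\tau>1/(m-r)$, so that $\tau D>1$, and put $\eta=K^{-\tau}$. Quantize directions and offsets to obtain $N=K^{\tau D+o(1)}$ representatives, with the property that every $Z$ has a representative within $\eta$ of all its points of norm at most $\log K$. The decoder has three steps:

- **Description step:** Module 2 sends the unordered set of representatives of its $Z_j$. This costs at most $K\log(eN/K)+1=(\tau D-1+o(1))K\log K$ bits.
- **Elimination step:** Module 1 keeps label $i$ if $F_{1,i}$ passes within $\eta$ of a point of norm at most $2\log K$ on a received representative. It sends at most $K/\log K$ surviving labels, with approximations $\tilde G_i$ of $\Phi P_{1,i}$ accurate to $K^{-4}$ in operator norm. All entries are bounded by $K$ with probability tending to 1, so $O(K)$ bits suffice.
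- **Separation step:** Module 2 finds a received label $i$, a label $j$, and vectors $\hat u_1,\hat u_2$ with $|(y_1,\hat u_1)|\le K$ and
$$|v-\tilde G_i(y_1,\hat u_1)-\Phi P_{2,j}(y_2,\hat u_2)|\le K^{-3}. \tag{12}$$
It returns $i$, and $\hat u_1$ to accuracy $1/K$. The outputs are $P_{1,i}(y_1,\hat u_1)$ and $P_{2,j}(y_2,\hat u_2)$, or zero if any step fails.

The true label survives with probability tending to 1. Given $y_1$, a false flat $F_{1,i}$ is independent of $(v,y_2,\mathcal P_2)$. It passes within $2\eta$ of a given point, a unit vector if $q_1=0$, with probability $O(\eta^{m-r_1})$. The relevant part of each representative is covered by $\eta^{-r_2}K^{o(1)}$ balls of radius $\eta$ centered on it. Given $w$, the expected number of false survivors is therefore at most
$$K^{2-\tau(m-r)+o(1)}=o(K/\log K).$$
With probability tending to 1, the true label is thus transmitted and the true pair satisfies (12).

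Any pair satisfying (12) has $\operatorname{dist}(v,F_{1,i}+F_{2,j})\le2K^{-3}$. Suppose that $i\ne J_1$, and condition on the labels, the latent vectors and every matrix except $P_{1,J_1}$. Then $v$ is Gaussian with covariance $|\xi_1|^2I_m$, while $F_{1,i}+F_{2,j}$ is a fixed flat of dimension at most $r<m$. The event has conditional probability $O(K^{-3}/|\xi_1|)$. The case $j\ne J_2$ is symmetric. A union bound excludes all false pairs with probability tending to 1.

For the true pair, the innovation matrix $A$ has full column rank almost surely, and its law does not depend on $K$. Hence $\hat u_\ell-u_\ell\to0$ and $\hat x_\ell-x_\ell\to0$ in probability. Clipping the outputs at a level that grows sufficiently slowly gives convergence in mean square. Since $\tau$ can be arbitrarily close to $1/(m-r)$, we obtain the following theorem.

**Theorem 3.** In the model of Section 2 with $a_2\le a_1$,
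$$\liminf_{K\to\infty}\frac{B_K}{K\log K}>a_2+\frac{a_1(a_2+1)}{m-r}\quad\Longrightarrow\quad\mathcal E_K(B_K)\to0 .$$

Let $\lambda^*$ be the infimum of the constants $\lambda$ for which $\lambda K\log K$ bits allow reliable separation. Theorems 1 and 3 give
$$\frac{a_1+a_2}{m-r}\ \le\ \lambda^*\ \le\ a_2+\frac{a_1(a_2+1)}{m-r}. \tag{13}$$
The cost is thus $\Theta(K\log K)$ whenever $a\ge1$, even for an uncompressed mixture. The two bounds coincide when $a_2=0$. In that case three messages attain the optimal constant among all interactive protocols.

## 4. EXAMPLES

We now evaluate (13) in three settings.

| Setting | $\lambda^*$ |
|---|---|
| Side information for both sources, $r_2=0$ | $r_1/(m-r_1)$ |
| No side information, $r_2=1$ | $(r_1-1)/(m-r_1-1)$ |
| Side information for both sources, $r_1=r_2=1$, $m=3$ | between 2 and 3 |

In the first setting, the smallest number of measurements guaranteed to suffice in [5] is $m=r_1+1$. The modules then search for a planted incidence between $K$ random hyperplanes and $K$ random points in $\mathbb R^m$. The threshold is $(m-1)K\log K$ bits, and one extra measurement halves it.

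Theorem 2 also limits two kinds of centralized algorithm, in the model of Section 2 with $a\ge1$.

First, suppose that an algorithm accesses the priors only through single-source routines, such as denoisers, posterior samplers or optimal single-source decoders, whose replies have $O(\log K)$ bits. Both modules can simulate the algorithm by exchanging the replies. With $o(K)$ calls, it therefore cannot asymptotically improve on $\mathcal E_\varnothing$.

Second, suppose that a decoder has free access to $w$, scans the two dictionaries in sequence $L$ times, keeps $S$ bits between components, and computes its output from $w$ and its final memory. The modules can simulate it with $2LS$ bits, so reliability requires $LS=\Omega(K\log K)$. With $S=O(\log K)$, it must read $\Omega(K^2)$ components. Testing (12) in a nested loop attains this order. Exhaustive search over pairs, as in the classify and separate decoder, is thus order-optimal in this access model.

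## 5. CONCLUSION

We studied separation with separately held priors, for random GMMs with label-independent side information, fixed dimensions and $m>r$. When $a\ge1$, the guarantee of [5] can be met only by exchanging order $K\log K$ bits, and any smaller order of communication leaves the dictionaries asymptotically useless. The leading constant is exactly $a/(m-r)$ when $\min(a_1,a_2)=0$. When both $a_\ell$ are positive, we have determined the order, but the exact constant within (13) remains open.
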